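# Stochastic L-BFGS with Split Hessian Batches: From Exponential to Quasi-Polynomial Spectral Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard bound on the metric matrices of stochastic L-BFGS has order $\kappa^M$, where $\kappa$ is the condition number and $M$ the memory. Zhao, Haskell and Tan proposed splitting each Hessian batch into $K$ groups to exploit sparse data. We ask what splitting does when there is no sparsity, and show that it removes the exponential growth. If the groups share the subtracted term of the BFGS update, then on quadratic finite sums $\kappa^M$ improves to $(K\kappa)^{O(1+\log_K(M/\varepsilon))}$ with probability $1-\varepsilon$. Two groups of one sample each suffice, in any dimension and for adaptively chosen directions. The bound extends, with explicit factors, to the original construction and to nonquadratic problems. We prove that the exponent has the right order and that no unsplit batch of fixed size achieves it. For Gaussian least squares we obtain the exact growth law.

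## I. Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big[f(x)\triangleq\frac1n\sum_{l=1}^n f_l(x)\Big],\tag{1}$$

where the components are smooth and strongly convex, and $n$ and $d$ are large. Ridge regression and regularized logistic regression are typical instances.

Stochastic L-BFGS methods solve (1) by steps $x\leftarrow x-\eta Hv$, where $v$ estimates the gradient. The *metric matrix* $H$ is built from the last $M$ correction pairs $(s,y)$. In each pair, $y$ is the product of $s$ with the Hessian of a random batch of $b_{\rm H}$ components. Step sizes and complexity guarantees depend on bounds $\gamma I\preceq H\preceq\Gamma I$. This paper concerns $\Gamma$.

### A. Related Works

Correction pairs of this kind were introduced by Byrd *et al.* [2], and combined with variance reduction by Moritz *et al.* [3]. Both use the trace and determinant argument of [5], which gives a bound exponential in $d+M$. Gower *et al.* [4] removed the dimension. Zhao, Haskell and Tan [1, Lemma 4] refined their estimate: for batch Hessians with spectra in $[\mu,L]$ and $\kappa=L/\mu$,

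$$\|H\|\le\frac{\kappa^{M+1}}{\mu(\kappa-1)}.\tag{2}$$

A recent bound for L-BFGS with a two-sided test on the pairs [6] is exponential in the dimension. None of these estimates uses the independence of the batches.

One can also control $H$ by adding a multiple of the identity [7], discarding pairs when eigenvalue estimates cross a threshold [8], or relaxing the secant equation according to a noise level [9], [10]. Each of these requires a scale to be chosen.

Keeping separate quasi-Newton matrices for parts of a sum goes back to Griewank and Toint [11]; see also [12], [13]. The version in [1, Sec. VI-C] has a special feature: all $K$ groups are probed along the *same* direction, each with a fresh sample of size $b_{\rm H}/K$. Its analysis is left open there.

### B. Motivations and Main Contributions

The groups of [1] use as many Hessian-vector products as one batch, and on dense data they save no dimensions. This raises a question: *does it matter whether the products are averaged before or after they enter the BFGS formula?*

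It does. Repeated updates with one fixed Hessian cause no exponential growth. Such growth needs samples that disagree along a direction where $H$ is already large. Averaging first discards this disagreement, whereas splitting turns it into a positive semidefinite term that shrinks $H$. Our contributions are as follows.

1) We give a variant of the construction in [1] for which the exponent $M$ in (2) becomes logarithmic in $M$ (Theorem 1). The variant satisfies the secant equation, has no threshold, and is ordinary L-BFGS when the groups agree. The bound transfers to the matrix of [1] when the stored directions are well conditioned (Corollary 1), and it yields a complexity estimate (Proposition 1).

2) We show that the theorem fails without splitting, and that the transfer needs a condition on the directions (Proposition 2). The exponent is optimal up to a constant factor for large $\kappa$ (Proposition 3).

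3) For Gaussian least squares we find the sharp bound on the expected trace. It is exponential in $M$ for $K=1$ and linear in $M$ for $K=2$ (Proposition 4).

The proofs borrow the variational form of the Schur complement [14], log-determinant potentials [15], [16], and the device of an independent "ghost" sample [17].

## II. Preliminaries

### A. Notations

We write $[n]=\{1,\dots,n\}$ and $\log^+u=\max\{\log u,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\dagger$ the pseudoinverse. For a batch $\mathcal T$, $f_{\mathcal T}$ is the average of its components. For $B\succ0$ and $s\ne0$, let

$$\mathcal S_s(B)\triangleq B-\frac{Bss^TB}{s^TBs}.$$

Lemmas labeled "T" are collected in Appendix F.

### B. Assumptions

**Assumption 1.** Each $f_l$ is twice differentiable, with $\mu I\preceq\nabla^2f_l\preceq LI$, $\mu>0$ and $\kappa\triangleq L/\mu\ge2$.

Number the updates in memory by $k\in[M]$. Update $k$ uses a direction $s_k\ne0$, a point $\bar x_k$, and batches $\mathcal T_{k,1},\dots,\mathcal T_{k,K}$ of size $b=b_{\rm H}/K$.

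**Assumption 2.** There is a filtration $\{\mathcal F_k\}$ such that $s_k$ and $\bar x_k$ are $\mathcal F_{k-1}$-measurable. The batches $\{\mathcal T_{k,i}\}_{i\in[K]}$ are $\mathcal F_k$-measurable, mutually independent, and independent of $\mathcal F_{k-1}$. The law $\mathcal D_i$ of $\mathcal T_{k,i}$ does not depend on $k$.

*Remark 1.* The directions may depend on earlier samples in any way. The laws $\mathcal D_i$ may differ, so sampling from the cells of a fixed partition, as in [1], is covered.

## III. Algorithm

Define

$$y_{k,i}=\nabla^2f_{\mathcal T_{k,i}}(\bar x_k)s_k,\qquad w_{k,i}=\frac{y_{k,i}}{\sqrt{s_k^Ty_{k,i}}},\qquad \bar y_k=\frac1K\sum_{i=1}^K y_{k,i}.$$

Then $\|w_{k,i}\|^2\le L$. Let $\delta_1,\dots,\delta_K\in[\mu,L]$ have average $\delta$. They may depend on all the pairs, as does the usual choice $\delta_i=\|w_{M,i}\|^2$. We compare three Hessian approximations.

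- The **unsplit** matrix $B^{\rm un}$ is the ordinary L-BFGS matrix. It starts from $\delta I$ and applies $B\leftarrow\mathcal S_{s_k}(B)+\bar y_k\bar y_k^T/(s_k^T\bar y_k)$ for $k\in[M]$.
- The **separate** matrix is $B^{\rm sep}=\frac1K\sum_iB_{M,i}$, where $B_{0,i}=\delta_iI$ and $B_{k,i}=\mathcal S_{s_k}(B_{k-1,i})+w_{k,i}w_{k,i}^T$. Up to normalization, this is the matrix of [1, Sec. VI-C] when every group involves all coordinates.
- The **shared** matrix $B^{\rm sh}$ starts from $\delta I$ and applies

$$B\leftarrow\mathcal S_{s_k}(B)+\frac1K\sum_{i=1}^Kw_{k,i}w_{k,i}^T.\tag{3}$$

Their inverses are $H^{\rm un}$, $H^{\rm sep}$ and $H^{\rm sh}$.

To interpret (3), drop the index $k$ and put $a_i=s^Ty_i$ and $\bar a=s^T\bar y$. Then

$$\frac1K\sum_iw_iw_i^T=\frac{\bar y\bar y^T}{\bar a}+\frac1K\sum_ia_i\Big(\frac{y_i}{a_i}-\frac{\bar y}{\bar a}\Big)\Big(\frac{y_i}{a_i}-\frac{\bar y}{\bar a}\Big)^T.\tag{4}$$

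Thus (3) is the BFGS update plus a sample covariance. This covariance annihilates $s$, so the updated matrix still satisfies $Bs=\bar y$.

The matrix $B^{\rm sh}$ equals $\delta I$ on the orthogonal complement of the $(K+1)M$ stored vectors. Working in an orthonormal basis of their span, we can form $H^{\rm sh}$ in $O((KM)^2d)$ operations and apply it in $O(KMd)$.

> **Algorithm 1** (the iteration of [1], [3] with the shared matrix). Set $H=I/L$ and $\bar x_0=x^0$. For $\tau=0,\dots,T-1$:
>
> 1. Set $x_0=x^\tau$ and compute $\nabla f(x^\tau)$.
> 2. For $t=0,\dots,m-1$, draw $l\in[n]$ uniformly, and set $v_t=\nabla f_l(x_t)-\nabla f_l(x^\tau)+\nabla f(x^\tau)$ and $x_{t+1}=x_t-\eta Hv_t$.
> 3. After every $\Upsilon$ inner steps, let $\bar x_r$ be the average of the last $\Upsilon$ iterates. Set $s_r=\bar x_r-\bar x_{r-1}$, or a fixed nonzero vector if this vanishes. Draw the $K$ batches, keep the latest $M$ updates, and set $H=H^{\rm sh}$.
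> 4. Set $x^{\tau+1}=\frac1m\sum_{t=1}^mx_t$.

Every memory window of Algorithm 1 satisfies Assumption 2.

## IV. Spectral Analysis

Throughout this section, $K\ge2$.

### A. Definitions

A *path ending at $z$* is a sequence $z_0,\dots,z_M=z$ with $z_k-z_{k-1}\in\mathbb Rs_k$ for all $k$.

Let $S$ have columns $s_k/\|s_k\|$. Let $\kappa_S$ be the ratio of its extreme singular values, with $\kappa_S=\infty$ if the columns are dependent.

Put $\omega_1=0$. For $k\ge2$, let $\omega_k\ge0$ be the least number such that

$$\nabla^2f_l(\bar x_k)\preceq e^{\omega_k}\nabla^2f_l(\bar x_{k-1})\quad\text{for all }l\in[n].$$

The *Hessian drift* is $\Lambda_k=\sum_{j\le k}\omega_j$, and $\Lambda\triangleq\Lambda_M$. For quadratic components, $\Lambda=0$.

Finally, define

$$\alpha=\frac{\log K}{2\log(K\kappa)},\qquad c_\alpha=\frac{\pi\alpha}{\sin\pi\alpha}\ge1,\qquad \Phi(A,G)=\operatorname{tr}\big[(G^{-1/2}AG^{-1/2})^\alpha\big].$$

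As a function of $A$, $\Phi$ is increasing and homogeneous of degree $\alpha$.

### B. Preliminary Lemmas

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B.

**Lemma 1 (Path formula).** *Let $B_0\succ0$ and $B_k=\mathcal S_{s_k}(B_{k-1})+N_k$, where $N_k\succeq0$ and $s_k^TN_ks_k>0$. Then $B_M\succ0$ and*

$$z^TB_Mz=\min_{\text{paths ending at }z}\Big\{z_0^TB_0z_0+\sum_{k=1}^Mz_k^TN_kz_k\Big\}.$$

We call the expression in braces the *cost* of the path.

**Lemma 2 (Comparison).** *Both $B^{\rm un}$ and $B^{\rm sep}$ are at most $B^{\rm sh}$, and $B^{\rm sh}\preceq(M+1)LI$. If $\kappa_S<\infty$, then $B^{\rm sh}\preceq(1+M\kappa\kappa_S^2)B^{\rm sep}$.*

**Lemma 3 (One update).** *Let $A,A_1,\dots,A_K$ be symmetric with spectra in $[1,\kappa]$, and let $G\succ0$ and $s\ne0$. Put*

$$w=\frac{As}{\sqrt{s^TAs}},\qquad w_i=\frac{A_is}{\sqrt{s^TA_is}},\qquad G^{(i)}=\mathcal S_s(G)+\sum_{j\le i}w_jw_j^T.$$

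*Let $Y=w^T(G^{(K)})^{-1}w$ and $X_i=w_i^T(G^{(i-1)})^{-1}w_i$ for $i\ge2$. Then*

$$c_\alpha\big[\Phi(A,G^{(K)})-\Phi(A,G)\big]\le K+\kappa^{-2\alpha}\sum_{i=2}^K\big(Y^\alpha-X_i^\alpha\big).\tag{5}$$

*Remark 2.* Lemma 3 is deterministic. We will draw the reference matrix $A$ from the same law as a sampled Hessian, which makes the sum in (5) nonpositive on average.

### C. Main Results

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $K\ge2$. For $\varepsilon\in(0,1)$, define*

$$\Gamma(\varepsilon)\triangleq\frac{4M}{\mu}\,(K\kappa)^{3+2\log_K(M/\varepsilon)}.$$

*Then, with probability at least $1-\varepsilon$,*

$$\frac1{(M+1)L}\,I\preceq H^{\rm sh}\preceq e^{\Lambda}\,\Gamma(\varepsilon)\,I.\tag{6}$$

*Proof.* The left inequality is part of Lemma 2. For the right one, rescale so that $\mu=1$.

*Step 1: an auxiliary sequence.* Fix $t>0$. Using the given directions and samples, define

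$$G_0=tI,\qquad G_k^{(i)}=\mathcal S_{s_k}(G_{k-1})+\sum_{j\le i}w_{k,j}w_{k,j}^T,\qquad G_k=G_k^{(K)}.$$

For each $j\in\{2,\dots,K\}$, draw one ghost batch $\mathcal T'_j\sim\mathcal D_j$, independent of the whole process. The same ghost is used for all $k$. Put

$$A'_{k,j}=\nabla^2f_{\mathcal T'_j}(\bar x_k),\qquad U_{k,j}=e^{-\alpha\Lambda_k}\Phi(A'_{k,j},G_k),\qquad U_{0,j}=\Phi(A'_{1,j},G_0).$$

For fixed $t$ and $M$, the inverses of all these $G$-matrices are uniformly bounded by Lemma T-1(ii). Hence the expectations below are finite.

By the definition of the drift, $e^{-\alpha\Lambda_k}\Phi(A'_{k,j},G_{k-1})\le U_{k-1,j}$. Apply Lemma 3 to update $k$ with $A=A'_{k,j}$, and call its quantities $w'_{k,j}$, $Y_{k,j}$ and $X_{k,i}$. We obtain

$$c_\alpha(U_{k,j}-U_{k-1,j})\le K+\kappa^{-2\alpha}e^{-\alpha\Lambda_k}\sum_{i=2}^K\big(Y_{k,j}^\alpha-X_{k,i}^\alpha\big).\tag{7}$$

*Step 2: cancellation.* Since $G_k\succeq G_k^{(j-1)}$,

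$$Y_{k,j}\le (w'_{k,j})^T\big(G_k^{(j-1)}\big)^{-1}w'_{k,j}.\tag{8}$$

Condition on $\mathcal F_{k-1}$ and $\mathcal T_{k,1},\dots,\mathcal T_{k,j-1}$, but not on the ghosts. This fixes $s_k$, $\bar x_k$, $\Lambda_k$ and $G_k^{(j-1)}$. Both $\mathcal T'_j$ and $\mathcal T_{k,j}$ still have law $\mathcal D_j$. So the right side of (8) has the same conditional law as $X_{k,j}$, and

$$\mathbb E\big[e^{-\alpha\Lambda_k}Y_{k,j}^\alpha\big]\le\mathbb E\big[e^{-\alpha\Lambda_k}X_{k,j}^\alpha\big].$$

Average (7) over $j\in\{2,\dots,K\}$ and take expectations. The last term becomes nonpositive. Now sum over $k$, using $c_\alpha\ge1$, $U_{0,j}\le d(\kappa/t)^\alpha$ and $U_{M,j}\ge(e^{-\Lambda}\|G_M^{-1}\|)^\alpha$. This gives

$$\mathbb E\big[(e^{-\Lambda}\|G_M^{-1}\|)^\alpha\big]\le KM+d(\kappa/t)^\alpha.$$

Let $Z=\inf_{t\in\mathbb N}\|G_M^{-1}\|$. Then $\mathbb E[(e^{-\Lambda}Z)^\alpha]\le KM$. By Markov's inequality, with probability at least $1-\varepsilon$,

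$$Z\le e^\Lambda(KM/\varepsilon)^{1/\alpha}=e^\Lambda(K\kappa)^{2+2\log_K(M/\varepsilon)}.\tag{9}$$

*Step 3: the actual initial matrix.* Fix $z$, let $v=z^TB^{\rm sh}z$, and take a minimizing path in Lemma 1. Since $\delta\ge1$,

$$\|z_0\|^2+\frac1K\sum_{k,i}(w_{k,i}^Tz_k)^2\le v.$$

The shifted sequence $u_k=z_k-z_0$ is a path starting at zero. For every $t$, Lemma 1 and the triangle and Cauchy–Schwarz inequalities give

$$u_M^TG_Mu_M\le\sum_{k,i}(w_{k,i}^Tu_k)^2\le\Big[\Big(\sum_{k,i}(w_{k,i}^Tz_k)^2\Big)^{1/2}+\sqrt{KM\kappa}\,\|z_0\|\Big]^2\le K(1+M\kappa)v.$$

Hence

$$\|z\|^2\le2\|z_0\|^2+2\|u_M\|^2\le\big[2+2K(1+M\kappa)Z\big]v.$$

Since $M\kappa\ge2$, we get $\|H^{\rm sh}\|\le4KM\kappa\max\{1,Z\}$. Together with (9), this proves (6). ∎

Lemma 2 now gives a bound for the construction of [1].

**Corollary 1.** *On the event in Theorem 1, $\|H^{\rm sep}\|\le(1+M\kappa\kappa_S^2)\,e^\Lambda\,\Gamma(\varepsilon)$.*

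*Remark 3.* For quadratics and $K=2$, the exponent $M$ in (2) becomes $3+2\log_2(M/\varepsilon)$. For fixed $\varepsilon$ and $c>0$, the bound is polynomial in $M$, $K$ and $\kappa$ once $K\ge\min\{M,\kappa\}^c$. No additional Hessian-vector products are needed, although storage grows by a factor of about $K/2$. Since $H^{\rm sh}\preceq H^{\rm un}$, the deterministic bound (2) also remains available. It can be the better bound when $M$ is small.

*Remark 4.* Section VIII of [1] calls for a spectral bound that reflects curvature near the recent iterates. The factor $e^\Lambda$ has this character. The logistic loss $\ell$ satisfies $|\ell'''|\le\ell''$. So for regularized logistic regression with features of norm at most one, $\Lambda\le\sum_{k=2}^M\|\bar x_k-\bar x_{k-1}\|$, the distance traveled within the memory window.

## V. Complexity Analysis

We combine Theorem 1 with the function-value argument of [3], [4]. We avoid the distance argument of [1, Theorem 1]. It telescopes distances measured in different metrics, a step we could not justify when the metric changes inside an outer iteration.

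**Proposition 1.** *Let the components be quadratic and satisfy Assumption 1, and let $K\ge2$. Put $\gamma=1/((M+1)L)$, $\Gamma=\Gamma(\varepsilon/(2MT))$ and $\kappa_{\rm H}=\Gamma/\gamma$. Run Algorithm 1 with*

$$\eta=\frac{\gamma\mu}{8L^2\Gamma^2},\qquad m=\lceil16(\kappa\kappa_{\rm H})^2\rceil,\qquad\Upsilon\ge m/M.$$

*With probability at least $1-\varepsilon$,*

$$f(x^T)-\min f\le\frac{2^{1-T}}{\varepsilon}\big(f(x^0)-\min f\big).$$

*The number of component gradients used is $T\big(n+(K\kappa)^{O(1+\log_K(MT/\varepsilon))}\big)$.*

*Proof.* Consider an auxiliary run that uses $I/L$ whenever $\|H\|>\Gamma$. There are at most $MT$ metric updates. By Theorem 1 and a union bound, the two runs coincide with probability at least $1-\varepsilon/2$.

Within one outer iteration of the auxiliary run, let $\Delta_t=\mathbb E[f(x_t)-\min f]$. The estimate $v_t$ is conditionally unbiased, and $\mathbb E\|v_t\|^2\le4L(\Delta_t+\Delta_0)$ by [18]. Put $q=\eta\gamma\mu$. Smoothness and strong convexity give

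$$\Delta_{t+1}\le(1-2q)\Delta_t+2L^2\eta^2\Gamma^2(\Delta_t+\Delta_0)=\big(1-\tfrac74q\big)\Delta_t+\tfrac q4\Delta_0.$$

Thus $\Delta_t\le[(1-\frac74q)^t+\frac17]\Delta_0$. Since $qm\ge2$, the average of $\Delta_1,\dots,\Delta_m$ is at most $\frac37\Delta_0$. By convexity, each outer iteration at least halves the expected gap. Markov's inequality gives the stated accuracy, and the gradient count is $T(n+2m)$. ∎

*Remark 5.* With (2), the same argument needs $m$ of order $M^2\kappa^{2M+4}$. Proposition 1 removes this exponential dependence. It does not reach the complexity of SVRG [18], which is the open problem posed in [1].

## VI. Lower Bounds and an Exact Growth Law

In Propositions 2 and 3, the components are quadratic, $\mu=1$, and each group consists of $b$ independent uniform draws. The directions satisfy Assumption 2, but we do not claim that Algorithm 1 generates them. The proofs for this section are in Appendices C–E.

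### A. Both Splitting and Sharing Matter

**Proposition 2.**

*(a) There is a ridge regression problem with $d=M$, $\kappa=M+1$ and fixed orthonormal directions such that, with probability at least $1-e^{-(M-1)/96}$,*

$$\|H^{\rm un}\|\ge\tfrac12\big(1+\tfrac1{8b_{\rm H}}\big)^{(M-1)/24}.$$

*(b) There is a problem with $d=2$, $n=4$ and $\kappa=3$ with the following property. For every $b_{\rm H}$, there are $c>0$ and adaptive directions such that $\mathbb P(\|H^{\rm un}\|\ge e^{cM})\to1$ as $M\to\infty$.*

*(c) For the problem in (b), $K=2$ and every $b$, there are $c>0$ and adaptive directions such that $\mathbb P(\|H^{\rm sep}\|\ge e^{cM})\ge4^{-b}-o(1)$.*

*Remark 6.* In (a) we have $\kappa_S=1$. So, on the same samples, Corollary 1 bounds $\|H^{\rm sep}\|$ by $M^{O(\log M)}$ for fixed $K\ge2$ and $\varepsilon$. Part (c) shows that the factor involving $\kappa_S$ cannot be dropped from that corollary.

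### B. The Exponent Has the Right Order

**Proposition 3.** *There is an absolute constant $C$ such that the following holds. For all $K$, $b$, $\kappa>2$ and $M\ge C\kappa^2$, there are a problem and deterministic directions for which, with probability at least $0.9$,*

$$\|H^{\rm sep}\|\ge\|H^{\rm sh}\|\ge\frac14\Big(\frac{\kappa-2}{64\,b_{\rm H}}\Big)^{J},\qquad J=\Big\lfloor\frac{\log(M/(C\kappa^2))}{\log(CK)}\Big\rfloor.$$

*Remark 7.* Fix $\kappa$, $b$ and $K\ge2$. Let $p^*$ be the infimum of those $p$ for which the worst-case median of $\mu\|H^{\rm sh}\|$ on quadratics is $O(M^p)$. Theorem 1 and Proposition 3 give

$$\frac{\log\big((\kappa-2)/(64b_{\rm H})\big)}{\log(CK)}\le p^*\le3+2\,\frac{\log\kappa}{\log K}.\tag{10}$$

So $p^*=\Theta(\log\kappa/\log K)$ whenever $\kappa\ge2+(64b_{\rm H})^2$. In particular, for fixed $K$ and $b$, no bound is polynomial in $M$ and $\kappa$ jointly.

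### C. Gaussian Least Squares

We now replace Assumption 1 by the following model. Each group Hessian is $\frac1b\sum_{l=1}^ba_la_l^T$, with fresh independent $a_l\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. The directions may still be adaptive. Recursion (3) starts from $H_0^{-1}$, where $H_0\succ0$ is deterministic.

**Proposition 4.** *For $K\ge1$ and $b_{\rm H}\ge3$,*

$$b_{\rm H}+\mathbb E\operatorname{tr}(\Sigma H^{\rm sh})\le\big(b_{\rm H}+\operatorname{tr}(\Sigma H_0)\big)\prod_{j=0}^{M-1}\Big(1+\frac1{b_{\rm H}-2+(K-1)j}\Big).\tag{11}$$

*For fixed $\Sigma$-conjugate directions, equality holds in the limit $H_0=\Sigma^{-1}/t$, $t\to\infty$.*

*Remark 8.* The product in (11) equals

$$\Big(1+\frac1{b_{\rm H}-2}\Big)^M\quad\text{for }K=1,\qquad\qquad1+\frac M{b_{\rm H}-2}\quad\text{for }K=2.$$

For every fixed $K\ge2$ it grows like $M^{1/(K-1)}$. It depends on neither $d$ nor $\Sigma$.

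## VII. Future Work and an Open Problem

Our results concern the spectrum of the metric matrix, and we have not tested (3) numerically. Experiments should determine whether its stability permits longer memories or smaller Hessian batches in practice. It would also be useful to combine (3) with the sparse supports of [1].

The main open problem is the exact value of $p^*$. When $K\to\infty$ and $b_{\rm H}=\kappa^{o(1)}$, the two sides of (10) differ by a factor of $2+o(1)$.

## Appendix A: Proofs of Lemmas 1 and 2

Minimizing a quadratic in one variable gives

$$z^T\mathcal S_s(B)z=\min_{c\in\mathbb R}(z-cs)^TB(z-cs).$$

Hence $\mathcal S_s$ is monotone, and $\mathcal S_s(B)\succeq0$ has kernel $\mathbb Rs$. Lemma 1 follows by induction on $M$.

For Lemma 2, take $\mu=1$, and normalize the directions, which changes none of the matrices. Define $\mathcal E_i=\delta_i\|z_0\|^2+\sum_k(w_{k,i}^Tz_k)^2$. By Lemma 1,

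$$z^TB^{\rm sep}z=\frac1K\sum_i\min\mathcal E_i\le\min\frac1K\sum_i\mathcal E_i=z^TB^{\rm sh}z.$$

Identity (4) and Lemma 1 give $B^{\rm un}\preceq B^{\rm sh}$. The constant path gives $B^{\rm sh}\preceq(M+1)LI$.

Now let $\kappa_S<\infty$, and write paths as $z_k(c)=z-\sum_{j>k}c_js_j$. Put $c^0=S^\dagger z$ and $D=\|S(c-c^0)\|$. Then

$$\|z_0(c)\|^2=\|z_0(c^0)\|^2+D^2,\qquad\|z_k(c)-z_k(c^0)\|\le\kappa_SD.$$

By the triangle and Cauchy–Schwarz inequalities,

$$\sum_k\big(w_{k,i}^Tz_k(c^0)\big)^2\le(1+M\kappa\kappa_S^2)\Big[\sum_k\big(w_{k,i}^Tz_k(c)\big)^2+D^2\Big].$$

Since $\delta_i\ge1$, we get $\mathcal E_i(c^0)\le(1+M\kappa\kappa_S^2)\mathcal E_i(c)$ for all $c$ and $i$. Minimize over $c$ and average over $i$. As $c^0$ does not depend on $i$, the left side is at least $z^TB^{\rm sh}z$. ∎

## Appendix B: Proof of Lemma 3

Take $\|s\|=1$, and put $P=I-ss^T$ and $C=\mathcal S_s(A)$. Then $A=C+ww^T$, $Cs=0$ and $C\succeq\mathcal S_s(I)=P$. For $\theta>0$, define

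$$\psi(N,G)=\log\det(G+N/\theta)-\log\det G.$$

We bound the change of $\psi$ for each $\theta$, and then integrate over $\theta$.

*A uniform estimate.* Let $u$ be any of $w,w_2,\dots,w_K$. Write $u=\sqrt a\,(s+e)$ and $w_1=\sqrt{a_1}\,(s+e_1)$, where $a,a_1\in[1,\kappa]$ and $e,e_1\perp s$. By Lemma T-1(iii), $\|e\|^2$ and $\|e_1\|^2$ are at most $(\kappa-1)^2/(4\kappa)$. Therefore $a\|e-e_1\|^2\le(\kappa-1)^2$.

Since $u=\sqrt{a/a_1}\,w_1+\sqrt a\,(e-e_1)$, the Cauchy–Schwarz inequality yields

$$(u^Tz)^2\le\big[\kappa+\theta(\kappa-1)^2\big]\,z^T(w_1w_1^T+P/\theta)z\quad\text{for all }z.$$

For $i\ge1$ we have $G^{(i)}+C/\theta\succeq w_1w_1^T+P/\theta$. So $q=u^T(G^{(i)}+C/\theta)^{-1}u$ is at most $\kappa+\theta(\kappa-1)^2$. Because $1+\kappa+(\kappa-1)^2\le\kappa^2$ for $\kappa\ge2$,

$$1+q\le\kappa^2\max\{1,\theta\},\qquad1+q/\theta\le\kappa^2\max\{1,1/\theta\}.\tag{12}$$

*The first group.* Since $Cs=0$, we have $G^{(1)}+C/\theta=\mathcal S_s(G+C/\theta)+w_1w_1^T$. By Lemma T-1(i), replacing $G$ by $G^{(1)}$ multiplies both determinants in $\psi(C,G)$ by $(w_1^Ts)^2/(s^TGs)$. Thus

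$$\psi(C,G^{(1)})=\psi(C,G)\le\psi(A,G).\tag{13}$$

*The other groups.* For $i\ge2$, let $q_i=w_i^T(G^{(i-1)}+C/\theta)^{-1}w_i$, so that $q_i\le X_i$. The matrix determinant lemma and (12) give

$$\psi(C,G^{(i)})-\psi(C,G^{(i-1)})=\log\frac{1+q_i}{1+X_i}\le-\log^+\frac{X_i}{\kappa^2\theta}+\log^+\frac1\theta.\tag{14}$$

*Restoring $A$.* Let $q=w^T(G^{(K)}+C/\theta)^{-1}w$, so that $q\le Y$. Define $\phi(u)=\min\{\log(1+u),2\log\kappa\}$ for scalars $u\ge0$. By (12),

$$\psi(A,G^{(K)})-\psi(C,G^{(K)})=\log(1+q/\theta)\le\phi(Y/\theta)+\log^+\frac1\theta.\tag{15}$$

Adding (13)–(15), we obtain

$$\psi(A,G^{(K)})-\psi(A,G)\le\phi(Y/\theta)-\sum_{i=2}^K\log^+\frac{X_i}{\kappa^2\theta}+K\log^+\frac1\theta.\tag{16}$$

*Integration.* Let $h$ be any of $\log^+$, $\log(1+\cdot)$ and $\phi$. Substitution and integration by parts give

$$\alpha^2\int_0^\infty h(x/\theta)\,\theta^{\alpha-1}d\theta=x^\alpha I(h),\qquad I(h)\triangleq\alpha\int_0^\infty h'(u)u^{-\alpha}du.$$

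Here $I(\log^+)=1$ and $I(\log(1+\cdot))=c_\alpha$. Applied to each eigenvalue of $G^{-1}A$, the latter shows that $\psi(A,G)$ integrates to $c_\alpha\Phi(A,G)$. Also,

$$I(\phi)\le\alpha\int_0^1u^{-\alpha}du+\alpha\int_1^{\kappa^2}u^{-1-\alpha}du=\frac1{1-\alpha}-\kappa^{-2\alpha}.$$

Since $\alpha\le\frac12$, we have $1-\alpha\ge4^{-\alpha}\ge K^{-2\alpha}=\kappa^{2\alpha}/K$. Hence $I(\phi)\le(K-1)\kappa^{-2\alpha}$. Integrating (16) against $\alpha^2\theta^{\alpha-1}d\theta$ now gives (5). ∎

## Appendix C: Proof of Proposition 2

*(a)* Let the component Hessians be $I+aa^T$ for all $a\in\{\pm1\}^M$, and let $s_k=e_k$ be the coordinate vectors. Define a path by $z_0=0$, $z_1=e_1$ and $z_k=z_{k-1}+c_ke_k$, where $c_k$ is chosen so that $\bar y_k^Tz_k=0$ for $k\ge2$. In terms of the samples $a_l$ of update $k$,

$$c_k=-\frac1{2b_{\rm H}}\sum_{l=1}^{b_{\rm H}}\sum_{j<k}a_{l,k}\,a_{l,j}\,z_{k-1,j}.$$

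Given the past, the products $a_{l,k}a_{l,j}$ are independent signs, so $c_k$ has variance $\|z_{k-1}\|^2/(4b_{\rm H})$. By Lemma T-2(i),

$$\|z_k\|^2\ge\big(1+\tfrac1{8b_{\rm H}}\big)\|z_{k-1}\|^2$$

with conditional probability at least $1/12$. The norm never decreases, and the path has cost $2$. Lemma 1 and Lemma T-2(ii) finish the proof.

*(b)* Take the four Hessians $2I\pm E_1$ and $2I\pm E_2$, where

$$E_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad E_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Use unit directions, and let $\varphi_{k,i}$ be the signed angle from $s_k$ to $y_{k,i}$. Since $\|y_{k,i}-2s_k\|\le1$, we have $|\varphi_{k,i}|\le\pi/6$.

For orthonormal $s,s_\perp$, the squares of $s_\perp^TE_1s$ and $s_\perp^TE_2s$ sum to one. So, with conditional probability at least $1/4$, the first sample of a group contributes at least $1/\sqrt2$ in magnitude along $s_\perp$, with a sign that does not oppose the sum of the other samples. In that case $|\tan\varphi_{k,i}|\ge1/(5b)$.

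Say that step $k$ *follows group $j$* if $s_{k+1}=y_{k,j}/\|y_{k,j}\|$. Apply Lemma T-1(i) to updates $q,\dots,M$. Use $B_{k,i}\succeq w_{k,i}w_{k,i}^T$ and

$$\frac{\det B_{q-1,i}}{s_q^TB_{q-1,i}s_q}\le\|B_{q-1,i}\|\le3M.$$

For every $q\in[M]$, this gives

$$\det B_{M,i}\le9M\prod_{k=q}^{M-1}\frac{(y_{k,i}^Ts_k)^2}{(y_{k,i}^Ts_{k+1})^2}.\tag{17}$$

If step $k$ follows group $j$, its factor is $\cos^2\varphi_{k,i}/\cos^2(\varphi_{k,i}-\varphi_{k,j})$. This is always at most $4$, and equals $\cos^2\varphi_{k,i}$ when $i=j$. By Lemma T-2(ii), $N$ steps that follow group $i$ contribute at most $e^{-c'N}$ with probability tending to one, where $c'=c'(b)>0$.

The unsplit matrix is the case of one group of size $b_{\rm H}$. Follow that group throughout, take $q=1$, and use $\|B^{-1}\|\ge(\det B)^{-1/2}$.

*(c)* Choose $\beta\in(0,1)$ with $\beta\log4<c'(1-\beta)$. Follow group 1 until step $\lfloor(1-\beta)M\rfloor$, and group 2 afterwards. Apply (17) to group 1 with $q=1$, and to group 2 starting after the switch. Both determinants are exponentially small with probability $1-o(1)$.

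With probability $4^{-b}$, the two groups draw the same samples in update $M$. Then, for a common vector $w$,

$$B_{M,i}=ww^T+\epsilon_i(I-s_Ms_M^T),\qquad\epsilon_i=\frac{\det B_{M,i}}{(w^Ts_M)^2}\le\det B_{M,i}.$$

Testing on a unit vector orthogonal to $w$ shows that $\lambda_{\min}(B^{\rm sep})$ is exponentially small. ∎

## Appendix D: Proof of Proposition 3

We build a path that is amplified through $J$ layers of decreasing size. Each layer has enough coordinates to cancel the cost of all $K$ groups in the next one.

*The problem.* Let $C$ be a large integer. Put $\sigma^2=\kappa-2$, $R_J=\lfloor C\kappa^2/3\rfloor$ and $R_{l-1}=CKR_l$. Take an orthonormal basis consisting of $h_1,\dots,h_J$ and $e_{l,j}$ for $0\le l\le J$, $j\in[R_l]$.

For $l<J$, let $u_l=R_l^{-1/2}\sum_j\pm e_{l,j}$, and let $u_J=0$. There is one component for each choice of signs, with Hessian

$$A=I+\sum_{l=1}^J(h_l+\sigma u_{l-1})(h_l+\sigma u_{l-1})^T.$$

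The vectors in the sum are orthogonal, so the spectrum lies in $\{1,\kappa\}$.

*The directions.* Layer $0$ uses $e_{0,1},\dots,e_{0,R_0}$. Layers $l=1,\dots,J$ follow in order. For each $j\in[R_l]$, layer $l$ uses $e_{l,j}+h_l$ and then $h_l$. This takes at most $3R_0\le M$ updates. Any remaining updates are placed first, and our path stays at zero during them.

*The path.* Let $c_l=\sum_jc_{l,j}e_{l,j}$ be vectors to be chosen, and let $c_l^{(j)}$ keep the first $j$ coordinates of $c_l$. Starting from zero, move by $c_{0,j}e_{0,j}$ in layer $0$. In layer $l\ge1$, move by $c_{l,j}(e_{l,j}+h_l)$ and then by $-c_{l,j}h_l$. The endpoint is $\sum_lc_l$.

After each move, the residual $s^TAz$ is as follows.

| Direction $s$ | Residual $s^TAz$ |
|---|---|
| $e_{0,j}$ | $c_{0,j}+\sigma^2u_{0,j}\,u_0^Tc_0^{(j)}$ |
| $e_{l,j}+h_l$ | $\sigma u_{l-1}^Tc_{l-1}+3c_{l,j}+\sigma^2u_{l,j}\,u_l^Tc_l^{(j)}$ |
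| $h_l$ | $\sigma u_{l-1}^Tc_{l-1}$ |

Average these within each group, and stack them over the groups and updates of a layer. Layer $0$ gives a vector $\rho_0$. Layer $l\ge1$ gives $\sigma U_lc_{l-1}+\rho_l$, where the rows of $U_l\in\mathbb R^{2KR_l\times R_{l-1}}$ are group averages of $u_{l-1}$.

Each $\rho_l$ depends only on $c_l$ and the samples of layer $l$. Let $\nu_l$ be the part of $\rho_l$ carrying the factor $\sigma^2$. Define the coefficients backwards by

$$c_J=e_{J,1},\qquad c_{l-1}=-\sigma^{-1}U_l^\dagger\rho_l.$$

*Two estimates.* The vector $c_l$ depends only on later layers, so it is independent of the samples of layer $l$. Given $c_l$, each of the at most $KR_l$ nonzero entries of $\nu_l$ has second moment at most $\sigma^4\|c_l\|^2/R_l^2$. By Markov's inequality,

$$\|\nu_l\|\le\sqrt K\,\|c_l\|\tag{18}$$

except with probability $\kappa^2/R_l$.

The entries of $\sqrt{bR_{l-1}}\,U_l$ are independent normalized sums of $b$ signs. For large $C$, Lemma T-3 shows that

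$$U_l\text{ has full row rank and }\|U_l^\dagger\|\le2\sqrt b,\tag{19}$$

except with probability $2e^{-c_0R_{l-1}}$. The sizes $R_l$ are geometric, so all failure probabilities sum to at most $0.1$ for large $C$.

*Conclusion.* Suppose that (18) and (19) hold for every layer. Then all residuals in layers $l\ge1$ vanish. Moreover, $\|\rho_l\|\le4\sqrt K\|c_l\|$, which gives

$$\|c_{l-1}\|^2\le\frac{64\,b_{\rm H}}{\sigma^2}\|c_l\|^2.$$

Since $s^TAs\ge1$, the cost of the path is at most

$$\frac{\|\rho_0\|^2}{K}\le4\Big(\frac{64\,b_{\rm H}}{\sigma^2}\Big)^J.$$

Its endpoint has norm at least one. Lemmas 1 and 2 complete the proof. ∎

## Appendix E: Proof of Proposition 4

Recursion (3) commutes with linear changes of variables, so we take $\Sigma=I$. Put $G=b_{\rm H}B$, and consider one update with $\|s\|=1$ and $P=I-ss^T$, conditionally on the past.

Let $X_i\in\mathbb R^{b\times d}$ hold the samples of group $i$. The update is $G^+=\mathcal S_s(G)+\sum_iv_iv_i^T$, where

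$$v_i=\frac{X_i^TX_is}{\|X_is\|}=\xi_is+g_i.$$

Since $X_is$ and $X_iP$ are independent, $\xi_i^2\sim\chi^2_b$ and $g_i\sim\mathcal N(0,P)$ are independent.

Let $W_j$ be the sum of the outer products of $j$ further independent standard Gaussian vectors. For $Q\succeq0$, define

$$F_j(Q)=1+\mathbb E\operatorname{tr}\big[Q^{1/2}(I+Q^{1/2}W_jQ^{1/2})^{-1}Q^{1/2}\big].$$

For invertible $Q$, the matrix in brackets is $(Q^{-1}+W_j)^{-1}$. The function $F_j$ is continuous, increasing and orthogonally invariant, and $F_j(Q)\le F_0(Q)=1+\operatorname{tr}Q$.

Place $v_1,\dots,v_K$ and the $j$ further vectors in the columns of a matrix $s\xi^T+N$. Here $\|\xi\|^2\sim\chi^2_{b_{\rm H}+j}$, and $N$ has independent $\mathcal N(0,P)$ columns, independent of $\xi$. Multiply on the right by an orthogonal matrix that depends only on $\xi$ and has first column $\xi/\|\xi\|$. This shows that, in distribution,

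$$G^++W_j=C+(\|\xi\|s+g)(\|\xi\|s+g)^T,\qquad C=\mathcal S_s(G)+PW_{j+K-1}P,$$

where $\xi$, $g\sim\mathcal N(0,P)$ and $W_{j+K-1}$ are independent. By Lemma T-1(ii), the trace of the inverse is

$$\operatorname{tr}C^\dagger+\frac{1+g^TC^\dagger g}{\|\xi\|^2}.$$

Now use $\mathbb E\|\xi\|^{-2}=1/(b_{\rm H}+j-2)$ and $\mathcal S_s(G)^\dagger=PG^{-1}P$. We obtain the identity

$$\mathbb E\,F_j\big((G^+)^{-1}\big)=\Big(1+\frac1{b_{\rm H}+j-2}\Big)F_{j+K-1}(PG^{-1}P).\tag{20}$$

The matrix $PG^{-1}P$ has the same eigenvalues as $G^{-1/2}PG^{-1/2}\preceq G^{-1}$. So the last factor in (20) is at most $F_{j+K-1}(G^{-1})$. Apply this from the last update to the first, with $j=0,K-1,2(K-1),\dots$, and multiply by $b_{\rm H}$. This proves (11).

For the equality, the directions are orthonormal. By Lemma 1,

$$z^TG_{k-1}z\ge b_{\rm H}\,t\operatorname{dist}\big(z,\operatorname{span}\{s_1,\dots,s_{k-1}\}\big)^2.$$

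As $t\to\infty$, $G_{k-1}^{-1}$ therefore decreases to a matrix $Q_{k-1}$ with $Q_{k-1}s_k=0$, and $Q_0=0$. Identity (20) passes to the limit by dominated convergence. The projection now has no effect, so every step is an equality. ∎

## Appendix F: Technical Lemmas

**Lemma T-1.** *Let $G\succ0$, $\|s\|=1$ and $w^Ts\ne0$. Put $P=I-ss^T$ and $V=I-sw^T/(w^Ts)$.*

*(i) $\det(\mathcal S_s(G)+ww^T)=\det G\cdot(w^Ts)^2/(s^TGs)$.*

*(ii) $\mathcal S_s(G)^\dagger=PG^{-1}P$. If $C\succeq0$ has kernel $\mathbb Rs$, then $(C+ww^T)^{-1}=VC^\dagger V^T+ss^T/(w^Ts)^2$.*

*(iii) If $I\preceq A\preceq\kappa I$, then $\|As\|^2\le\frac{(\kappa+1)^2}{4\kappa}(s^TAs)^2$.*

Parts (i) and (ii) are the determinant and inverse formulas of the BFGS update [19, Ch. 6]. Part (iii) is Kantorovich's inequality.

**Lemma T-2 (Paley–Zygmund and Chernoff).**

*(i) A linear combination $X$ of independent uniform signs satisfies $\mathbb P(X^2\ge\frac12\mathbb EX^2)\ge\frac1{12}$.*

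*(ii) Suppose that each of $N$ successive events has conditional probability at least $p$ given the past. Then at least $pN/2$ of them occur, except with probability $e^{-pN/8}$.*

**Lemma T-3 (from [20, Theorem 5.39]).** *There are absolute constants $C_0,c_0>0$ such that the following holds. Let an $r\times N$ matrix have independent entries, each $b^{-1/2}$ times a sum of $b$ independent uniform signs. If $N\ge C_0r$, then its $r$-th singular value is at least $\sqrt N/2$, except with probability $2e^{-c_0N}$.*

## References

[1] R. Zhao, W. B. Haskell and V. Y. F. Tan, "Stochastic L-BFGS: Improved convergence rates and practical acceleration strategies," arXiv:1704.00116, 2017.

[2] R. H. Byrd, S. L. Hansen, J. Nocedal and Y. Singer, "A stochastic quasi-Newton method for large-scale optimization," *SIAM J. Optim.*, 2016.

[3] P. Moritz, R. Nishihara and M. I. Jordan, "A linearly-convergent stochastic L-BFGS algorithm," *AISTATS*, 2016.

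[4] R. M. Gower, D. Goldfarb and P. Richtárik, "Stochastic block BFGS: Squeezing more curvature out of data," *ICML*, 2016.

[5] D. C. Liu and J. Nocedal, "On the limited memory BFGS method for large scale optimization," *Math. Program.*, 1989.

[6] D. Li, "On the condition number upper bound of the L-BFGS inverse Hessian approximation matrix with a two-sided geometric envelope safeguarding mechanism," arXiv:2607.05836, 2026.

[7] A. Mokhtari and A. Ribeiro, "RES: Regularized stochastic BFGS algorithm," *IEEE Trans. Signal Process.*, 2014.

[8] S. Lotfi, T. Bonniot de Ruisselet, D. Orban and A. Lodi, "Stochastic damped L-BFGS with controlled norm of the Hessian approximation," arXiv:2012.05783, 2020.

[9] B. Irwin and E. Haber, "Secant penalized BFGS: A noise robust quasi-Newton method via penalizing the secant condition," *Comput. Optim. Appl.*, 2023.

[10] A. Carlon, L. Espath and R. Tempone, "Efficient stochastic BFGS methods inspired by Bayesian principles," arXiv:2507.07729, 2025.

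[11] A. Griewank and Ph. L. Toint, "Partitioned variable metric updates for large structured optimization problems," *Numer. Math.*, 1982.

[12] J. Sohl-Dickstein, B. Poole and S. Ganguli, "Fast large-scale optimization by unifying stochastic gradient and quasi-Newton methods," *ICML*, 2014.

[13] A. Mokhtari, M. Eisen and A. Ribeiro, "IQN: An incremental quasi-Newton method with local superlinear convergence rate," *SIAM J. Optim.*, 2018.

[14] W. N. Anderson and G. E. Trapp, "Shorted operators II," *SIAM J. Appl. Math.*, 1975.

[15] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, 1989.

[16] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, 1982.

[17] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, 1971.

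[18] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NIPS*, 2013.

[19] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[20] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.
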